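# How Many Milestones Do Irreversible Local Controllers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A roadmap combines runs of a local controller into a global plan. Guestrin and Ormoneit stated a bound on the number of random milestones required in an $(\alpha,\beta)$-expansive space, and a bound on the success probability of the resulting path. Their model allows a controller that can go from $x$ to $y$ but not back. We show that both bounds fail for such controllers, and we find the correct ones. For $\alpha\le\beta\le1/20$ and $\gamma\le1/e$, the worst-case number of milestones needed to answer a regular query with probability $1-\gamma$ is
$$\Theta\!\left(\frac{1}{\alpha\beta\,\ln\!\big(1+\frac{1}{\beta\ln(1/\gamma)}\big)}\right).$$
Almost all queries are regular. Uniform sampling attains this bound if all pairs of milestones are tested. The lower bound holds for every adaptive planner that learns about the controller only by testing connections. In the same range, the worst-case number of controller runs along the path is $\Theta(\beta^{-1}\ln(2+\beta/\alpha))$, and one roadmap attains both optima.

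## 1 Introduction

Many motions cannot be undone. A robot can drop from a ledge that it cannot climb, and a boat can drift down a current that it cannot ascend. Noise has a similar effect, since leaving a tight spot may be much more reliable than entering it. The connections made by a stochastic local controller therefore form a directed graph.

Guestrin and Ormoneit [4] proposed to join runs of such a controller at randomly sampled *milestones*. They analyzed this method in *expansive* spaces, a notion due to Hsu, Latombe and Motwani [6]. Roughly, every configuration reaches an $\varepsilon$ fraction of the space, and an $\alpha$ fraction of every set reaches a $\beta$ fraction of its complement. Here "reaches" means that the controller succeeds with probability at least $p$. Theorem 2.3 of [4] states that, with probability $1-\gamma$, a roadmap with
$$2\left\lceil \frac{8}{\varepsilon\alpha}\ln\frac{8}{\varepsilon\alpha\gamma}+\frac3\beta\right\rceil+2 \tag{1}$$
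milestones joins any two of them by a path of success probability at least $p^{3/\beta+1}$. The proof sketch follows [6], where reachability is symmetric, but the theorem does not assume symmetry.

In this paper, we determine what can be guaranteed in this model. Consider $\alpha=\beta\to0$, with $\varepsilon=1/2$ and $\gamma$ fixed. Expression (1) then has order $\beta^{-1}\ln(1/\beta)$. We show that the number of milestones actually needed has order
$$\frac{1}{\beta^{2}\ln(1/\beta)},$$
and that adaptive sampling saves at most a constant factor. The exponent $3/\beta+1$ also fails when $\alpha$ is much smaller than $\beta$, however many milestones are used. The qualitative conclusion of [4], that polynomially many milestones suffice, does hold and follows from our upper bound. Our examples do not contradict [6].

The closest earlier result for directed reachability is by Hsu, Kindel, Latombe and Rock [5]. They study an idealized planner that samples exactly from the set reachable from its current milestones. It enters a goal region of volume $g$ after $O(\frac k\alpha\ln\frac{k}{\gamma}+\frac1g\ln\frac1\gamma)$ milestones, where $k=\beta^{-1}\ln(2/g)$. In the setting above, with $g=\alpha$, this is $O(\beta^{-2}\ln^2(1/\beta))$. Our bound is smaller by a factor of order $\ln^3(1/\beta)$, uses only uniform samples, and is optimal. Other finite-sample bounds for roadmaps are expressed through clearance and dimension [7, 8].

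Connectivity under vertex sampling has been studied in undirected graphs by Censor-Hillel et al. [2] and by Christoph, Hunter and Sudakov [3]. As in those works, we expose the sample in independent batches. Their arguments merge connected components, which requires symmetry. We instead send many walks toward the goal, and steer each one away from the parts of the sample that earlier walks have seen. For the steering we borrow the exponential congestion weights of online routing [1].

## 2 Motion planning with irreversible controllers

We begin with the ingredients of the model.

**Motion planning problem:** The free space $\mathcal F\subset\mathbb R^d$ is bounded, open and connected. Its volume measure $\mu$ is normalized so that $\mu(\mathcal F)=1$. A query consists of a start $x^S$ and a goal $x^G$. All sets and functions are Borel.

**Local controllers:** The controller takes the robot from $x$ to $y$ with probability $\pi(x,y)$. Fix $p\in(0,1)$ and write $x\to y$ if $\pi(x,y)\ge p$. Let
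$$\mathcal R(x)=\{y:x\to y\},\qquad \mathcal R^-(y)=\{x:x\to y\}.$$
The success probability of a path is the product of $\pi$ over its edges.

**Planners:** A planner knows $\mathcal F$, the parameters and the query. It chooses milestones one at a time by any randomized rule. At each stage it knows $\pi$ exactly on all ordered pairs among its milestones, $x^S$ and $x^G$, and it has no other access to $\pi$. These points and values form the *roadmap*. The planner *fails* if the roadmap has no path of positive success probability from $x^S$ to $x^G$. The *uniform planner* draws its milestones independently from $\mu$.

### 2.1 Expansive spaces

For a set $T$, let
$$\Lambda(T)=\{x\notin T:\ \mu(\mathcal R(x)\cap T)\ge\beta\mu(T)\}.$$
This is the *lookout* of $\mathcal F\setminus T$. The next definition restates Definitions 2.1 and 2.2 of [4] for a connected free space.

**Definition 2.1** *The space is $\varepsilon$-good if $\mu(\mathcal R(x))\ge\varepsilon$ for every $x$. It is $(\alpha,\beta)$-expansive if every set $T$ satisfies*
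$$\mu(\Lambda(T))\ge\alpha(1-\mu(T)). \tag{2}$$

These conditions ignore null sets, so they allow an individual goal to be unreachable. We exclude such queries as follows.

**Definition 2.2** *A query is regular if $\mu(\mathcal R(x^S))\ge\beta$ and $\mu(\mathcal R^-(x^G))\ge\alpha$.*

**Lemma 2.3** *In an $(\alpha,\beta)$-expansive space, almost every query is regular.*

**Proof:** Suppose that $\mu(\mathcal R(x))\le\beta'<\beta$ on a set of positive volume. Choose a subset $S$ of positive volume with $\beta(1-\mu(S))>\beta'$. Then $\Lambda(\mathcal F\setminus S)$ is empty, contradicting (2).

Next suppose that $\mu(\mathcal R^-(y))\le\alpha'<\alpha$ on a set $Y$ of positive volume. Let $\eta>0$. The Borel sets are separable under the distance $\mu(\cdot\,\triangle\,\cdot)$. Hence there are sets $E$ and $T\subseteq Y$ such that $0<\mu(T)\le\eta$ and $\mu(\mathcal R^-(y)\triangle E)\le\eta$ for all $y\in T$. It follows that $\mu(E)\le\alpha'+\eta$ and, by Fubini's theorem, that
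$$\int_{\mathcal F\setminus E}\mu(\mathcal R(x)\cap T)\,d\mu(x)\le\eta\,\mu(T).$$
Thus $\mu(\Lambda(T)\setminus E)\le\eta/\beta$. Now (2) gives $\alpha(1-\eta)\le\alpha'+\eta+\eta/\beta$, which is false for small $\eta$. ∎

### 2.2 The optimal guarantees

Throughout, $L=\ln(1/\gamma)$ and
$$\Psi(L)=\frac{1}{\alpha\beta\ln\left(1+\frac1{\beta L}\right)},\qquad \mathcal H=\frac1\beta\ln\left(2+\frac\beta\alpha\right).$$

**Theorem 2.4** *There is an absolute constant $C$ such that the following hold for all $0<\alpha\le\beta\le1/20$ and $0<\gamma\le1/e$.*

*(a) Fix a regular query in an $(\alpha,\beta)$-expansive space. With probability at least $1-\gamma$, a roadmap with $n\ge C\Psi(L)$ uniform milestones contains a path from $x^S$ to $x^G$ of success probability at least $p^{C\mathcal H}$.*

*(b) Every planner with at most $\Psi(L)/C$ milestones fails with probability greater than $\gamma$ on some regular query in some $\frac12$-good, $(\alpha,\beta)$-expansive space.*

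*(c) Some $\frac12$-good, $(\alpha,\beta)$-expansive space has a regular query for which every path has success probability at most $p^{\mathcal H/C}$.*

Note that $\Psi(L)$ has order $1/(\alpha\beta\ln(1/\beta))$ throughout $1\le L\le\beta^{-1/2}$, and order $L/\alpha$ for $L\ge1/\beta$. The goodness parameter plays no role: part (a) does not use it, while (b) and (c) hold with $\varepsilon=1/2$. We prove (b) and (c) in Section 3, and (a) in Section 4.

## 3 Lower bounds

In our examples $\mathcal F=(0,1)^2$. We specify the relation $\to$, and set $\pi(x,y)=p$ if $x\to y$ and $\pi(x,y)=0$ otherwise. In each example, any configuration can be reached from any other by finitely many runs of the controller.

### 3.1 A summit with many narrow approaches

Picture a small summit above a wide valley. From the summit the robot can glide to any point, and from any point it can slide into the valley. The only ways up are narrow corridors, which must be climbed one cell at a time.

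Let $k\ge1$ be an integer with $(k+1)\max\{\alpha,\beta\}\le1/4$. Put
$$w=\left\lfloor\frac1{4\beta(k+1)}\right\rfloor,\qquad c=\frac{2\alpha}{w},$$
so that
$$8\alpha\beta(k+1)\le c\le16\alpha\beta(k+1). \tag{3}$$
Partition $\mathcal F$ into the following *regions*:

- a summit $Z$ of volume $2\alpha$;
- cells $Q_{a,i}$ of volume $c$, for $1\le a\le w$ and $1\le i\le k$;
- a valley $V$ of volume $1-2\alpha(k+1)\ge1/2$.

Write $Q_{a,0}=V$ and $Q_{a,k+1}=Z$. Every point reaches its own region and all of $V$. For $0\le i\le k$, every point of $Q_{a,i}$ reaches all of $Q_{a,i+1}$. Every point of $Z$ reaches all of $\mathcal F$. There are no other connections.

**Lemma 3.1** *This space is $\frac12$-good and $(\alpha,\beta)$-expansive, and every query in $V\times Z$ is regular.*

**Proof:** Only (2) needs an argument. Given $T$, call a region *filled* if at least half of its volume lies in $T$.

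If $Z$ is not filled, then $\Lambda(T)$ contains $Z\setminus T$, which has volume at least $\alpha$. If $\mu(T\cap V)\ge\beta\mu(T)$, then $\Lambda(T)=\mathcal F\setminus T$. In both cases (2) holds.

In the remaining case $Z$ is filled and $\mu(T\cap V)<\beta\mu(T)\le1/8$, so $V$ is not filled. Also $\mu(T)<\beta\mu(T)+2\alpha(k+1)$. By (3),
$$\beta\mu(T)<4\alpha\beta(k+1)\le c/2 .$$
For each $a$, the sequence $Q_{a,0},\dots,Q_{a,k+1}$ contains an unfilled region followed by a filled one. The filled region meets $T$ in volume at least $c/2$. Hence all points of the unfilled region outside $T$ belong to $\Lambda(T)$. If the unfilled region is $V$ for some $a$, this gives volume at least $1/4\ge\alpha$. Otherwise each corridor contributes at least $c/2$, for a total of $wc/2=\alpha$. ∎

Call corridor $a$ *complete* if each of $Q_{a,1},\dots,Q_{a,k}$ contains a milestone. A roadmap path from $V$ to $Z$ requires a complete corridor. Indeed, between its first visit to $Z$ and its last preceding visit to $V$, it must traverse all the cells of one corridor.

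**Corollary 3.2** *Fix $\gamma\in(0,1)$ and $\varepsilon=1/2$, and let $\alpha=\beta\to0$. There are $\varepsilon$-good, $(\alpha,\beta)$-expansive spaces in which the uniform roadmap of size (1) has, with probability tending to one, two milestones with no path from the first to the second.*

**Proof:** Take $k=\lceil\ln(1/\beta)\rceil$. For $n\le e^{-2}/c$, a union bound gives
$$\Pr[\text{some corridor is complete}]\le w(nc)^k\le w\beta^2\le\beta. \tag{4}$$
By (3), this applies to the value of $n$ in (1) once $\beta$ is small. For that value $\alpha n\to\infty$, so both $V$ and $Z$ contain milestones with probability tending to one. ∎

Sampling from reachable sets, as in [5], does not avoid this obstacle. Every reachable set here has volume at least $1/2$. A draw from a union of such sets can therefore be simulated by rejection, with at most two uniform samples on average. By (4) and Markov's inequality, $e^{-2}/(8c)$ such draws complete a corridor with probability at most $\beta+1/4$.

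### 3.2 Arbitrary planners and confidence levels

The next theorem implies Theorem 2.4(b), because $\beta(8+4\ln(1/\beta))\le1$ for $\beta\le1/20$.

**Theorem 3.3** *There is an absolute constant $c_0>0$ with the following property. Let $\beta\le1/20$, $\alpha\le1/(8+4\ln(1/\beta))$ and $\gamma\le1/e$. Every planner with $n\le c_0\Psi(L)$ milestones fails with probability greater than $\gamma$ on some regular query in some $\frac12$-good, $(\alpha,\beta)$-expansive space.*

**Proof:** Let $f_n$ be the probability that $n$ uniform milestones complete no corridor. We first choose $k$ so that $f_n>\gamma$. Put $\xi=1/(\beta L)$, and let $\xi_0$ be a sufficiently large absolute constant.

*Case $\xi\le\xi_0$.* Take $k=1$. The cells have total volume $2\alpha$, so $f_n=(1-2\alpha)^n\ge e^{-4\alpha n}$. This exceeds $\gamma$ for $n<L/(4\alpha)$. Since $\Psi(L)\le(1+\xi)L/\alpha$, that range includes all $n\le c_0\Psi(L)$ if $c_0$ is small.

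*Case $\xi>\xi_0$.* Take $k=\lceil\ln\xi\rceil$. This is admissible because $k+1\le2+\ln(1/\beta)$. Consider a Poisson number of uniform milestones with mean $\nu=1/(3c)$. The cells are occupied independently, each with probability at most $1/3$. So each corridor is complete with probability at most $1/\xi$. Since $w\le1/(8\beta)$, no corridor is complete with probability at least
$$(1-1/\xi)^w\ge e^{-2w/\xi}\ge e^{-L/4}.$$
Moreover, if $\xi_0$ is large,
$$\nu=\frac{w}{6\alpha}\ge w\ge\frac{L\xi}{8(\ln\xi+2)}\ge8L.$$
The Poisson number is thus at most $\nu/2$ with probability at most $e^{-\nu/8}\le e^{-L}$. As $f_n$ is nonincreasing and $L\ge1$, we obtain $f_n\ge e^{-L/4}-e^{-L}>e^{-L}$ for all $n\le\nu/2$. Finally, (3) gives
$$\frac\nu2\ge\frac{1}{96\alpha\beta(\ln\xi+2)}\ge c_0\Psi(L).$$

*Hiding the corridors.* Now fix any planner and the query $x^S=(\frac14,\frac12)$, $x^G=(\frac34,\frac12)$. For a large integer $r$, cut $\mathcal F$ from left to right into vertical strips of volume $c/r$. Assign the leftover piece and the strip of $x^S$ to $V$, and the strip of $x^G$ to $Z$. Assign the other strips to regions uniformly at random, subject to each cell receiving $r$ strips and $Z$ receiving $wr$ in total. Lemma 3.1 applies to every assignment.

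Tell the planner the region of each strip in which it places a milestone. This determines all the values of $\pi$ that it is entitled to know. Whatever its rule, the regions of successive new strips form a sample without replacement. As $r\to\infty$, the first $n$ of them converge in total variation to the regions of $n$ independent uniform points. Hence the failure probability, averaged over assignments, is at least $f_n-o(1)$. For large $r$ it exceeds $\gamma$ for some assignment. ∎

### 3.3 The probability of success of the path

The second example concerns the exponent $3/\beta+1$, and proves Theorem 2.4(c).

**Theorem 3.4** *Let $\alpha\le\beta\le1/20$ and*
$$H=\left\lfloor\frac{\ln(1+\beta/(2\alpha))}{\ln(1/(1-\beta))}\right\rfloor .$$
*Some $\frac12$-good, $(\alpha,\beta)$-expansive space has a set of regular queries of positive volume for which every path has success probability at most $p^H$. Moreover $H=\Omega(\mathcal H)$, and $H>3/\beta+1$ if $\alpha\le\beta/60$.*

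**Proof:** Partition $\mathcal F$ into layers $Y_0,\dots,Y_H$, with $\mu(Y_j)=\alpha(1-\beta)^{-(H-j)}$ for $j\ge1$. Let $\rho=\beta/(1-\beta)$ and $r_j=\sum_{i\ge j}\mu(Y_i)$. Summing the geometric series gives
$$\mu(Y_j)=\alpha+\rho r_{j+1}\quad(1\le j\le H),\qquad r_1=\frac\alpha\rho\big((1-\beta)^{-H}-1\big)\le\frac12 .$$
In particular $\mu(Y_0)\ge1/2$. Let each point of $Y_i$ reach exactly the layers of index at most $i+1$. The space is $\frac12$-good. Queries in $Y_0\times Y_H$ are regular and need at least $H$ edges.

To verify (2), let $i$ be the largest index with $\mu(Y_i\setminus T)\ge\alpha$. If there is none, then $\mu(T\cap Y_0)>1/2-\alpha\ge\beta$, so $\Lambda(T)=\mathcal F\setminus T$.

Otherwise it suffices to show that $Y_i\setminus T\subseteq\Lambda(T)$. This is clear for $i=H$. For $i<H$, let $v$ be the volume of the part of $T$ reached from $Y_i$. By the maximality of $i$, we have $v\ge\mu(Y_{i+1})-\alpha=\rho r_{i+2}$. Therefore $\mu(T)\le v+r_{i+2}\le v/\beta$, as required.

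The estimates on $H$ follow from $\ln(1/(1-\beta))\le\beta/0.95$. For the last one, note that $0.95\ln31>3.1\ge3+2\beta$. ∎

## 4 A matching upper bound

The upper bound holds for all values of $\alpha$ and $\beta$.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $\alpha,\beta\in(0,1]$, $\gamma\le1/e$ and $M=1/\max\{\alpha,\beta L\}$. Fix a regular query in an $(\alpha,\beta)$-expansive space, and draw*
$$n\ge C\left(\frac1{\alpha\beta\ln(1+M)}+\frac{L+\ln(1/\beta)}{\beta}\right) \tag{5}$$
*uniform milestones. With probability at least $1-\gamma$, the roadmap contains a path $x^S\to\cdots\to x^G$ with at most $C\mathcal H$ edges.*

We work backward from the goal. We maintain a *target*: a set all of whose points reach $x^G$ through the milestones drawn so far. The target starts with volume $\alpha$, and we enlarge it until it can be reached from $x^S$.

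A *batch of size $m$* is a Poisson process with intensity $m\mu$. For a set $T$ and a batch $X$, let $B_r(T,X)$ be the set of $x\in\mathcal F$ that have a path
$$x\to y_1\to\dots\to y_j\in T,\qquad 1\le j\le r,\quad y_1,\dots,y_j\in X .$$
If $T$ is a target and $X$ is added to the milestones, then $B_r(T,X)$ is a target.

We use a standard property of Poisson processes. Suppose that a process is inspected on finitely many sets, each chosen using the earlier observations and independent randomness. Conditionally on this history, it is still Poisson on the uninspected part. Whenever we choose a subset of prescribed volume, we cut along the first coordinate, which keeps all choices measurable.

### 4.1 Ladders and descents

**Definition 4.2** *A ladder consists of disjoint layers $A_0,\dots,A_J$, numbers $u_1,\dots,u_J$, and, for each $x\in A_i$ with $i\ge1$, a set*
$$U(x)\subseteq\mathcal R(x)\cap T_{i-1}\quad\text{with}\quad\mu(U(x))=u_i .$$
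*Here $T_i=A_0\cup\dots\cup A_i$.*

Given a batch, the *descent* from $x\in A_i$ proceeds as follows:

1. Inspect $U(x)\cap A_{i-1},\ U(x)\cap A_{i-2},\dots,U(x)\cap A_0$ in this order, stopping at the first piece that contains a point of the batch.
2. If there is no such piece, fail. Otherwise move to the lexicographically first point of the batch in that piece.
3. If this point lies in $A_0$, succeed. Otherwise repeat from it.

When the descent stands in $A_i$, it has inspected nothing in $T_{i-1}$. So its next step fails with conditional probability $e^{-mu_i}$, where $m$ is the size of the batch. By induction on $i$, from any starting point,
$$\Pr[\text{the descent succeeds}]\ \ge\ \prod_{i=1}^J(1-e^{-mu_i})\ \ge\ 1-\sum_{i=1}^Je^{-mu_i}. \tag{6}$$

We will run many descents from random starting points. These points serve only the analysis and are not milestones. If many descents succeed, the new target must be large.

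**Lemma 4.3** *Suppose that $N$ descents are run. Each starts at a point drawn, with fresh randomness, uniformly from a set of volume at least $\eta$ determined by the earlier descents. Let $B$ be a set that is determined by the batches and contains the start of every successful descent. If $s$ is the number of successes and $\theta>0$, then*
$$\Pr[\mu(B)\le\theta\eta/2]\le2\Pr[s<\theta N].$$

**Proof:** Condition on the batches. Each start lies in $B$ with probability at most $\mu(B)/\eta$. If $\mu(B)\le\theta\eta/2$, the conditional expectation of $s$ is at most $\theta N/2$. By Markov's inequality, $s<\theta N$ then has conditional probability at least $1/2$. ∎

### 4.2 Leaving the neighborhood of the goal

The first phase handles the difficulty exhibited in Section 3.1. A single descent is unlikely to succeed, but there is room for many descents that inspect disjoint sets.

**Lemma 4.4** *Suppose that $M\ge2^{32}$ and $\mu(T)=\alpha$. Let $J=\lceil M^{1/4}\rceil$, and let $X$ be a batch of size $m=56/(\alpha\beta\ln M)$. With probability at least $1-e^{-3L}$,*
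$$\mu(B_J(T,X))\ge M^{1/8}\alpha/16 .$$

**Proof:** We have $\beta J^2\le4/(L\sqrt M)\le1$. We run $N=\lfloor1/(\beta J^2)\rfloor\ge L\sqrt M/8$ descents on $X$. Let $W$ be the set inspected so far. We will maintain $\mu(W)\le\alpha/4$.

Before each descent, build a new ladder. Put $A_0=T\setminus W$. For $i=1,\dots,J$, choose $A_i\subseteq\Lambda(T_{i-1})\setminus W$ of volume $\alpha/4$. This is possible by (2), because $\mu(T_{i-1})\le\alpha(1+J/4)\le1/2$. Since $\mu(T_{i-1})\ge i\alpha/4$, we may take $u_i=i\alpha\beta/4$.

Start the descent uniformly in $A_1\cup\dots\cup A_J$, which has volume $\eta=J\alpha/4$. It inspects volume at most $\sum_iu_i\le\alpha\beta J^2/4$. All $N$ descents together thus inspect at most $\alpha/4$, as promised.

The ladder avoids $W$, so (6) applies conditionally on the past. For $a>0$,
$$-\sum_{i\ge1}\ln(1-e^{-ai})\le-\frac1a\int_0^\infty\ln(1-e^{-z})\,dz=\frac{\pi^2}{6a}.$$
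Here $mu_i=ai$ with $a=14/\ln M$. Each descent therefore succeeds with conditional probability at least $q=M^{-1/8}$, and $s$ stochastically dominates a binomial variable with parameters $N$ and $q$. The Chernoff bound gives
$$\Pr[s<qN/2]\le e^{-qN/8}\le e^{-LM^{3/8}/64}\le e^{-64L}.$$
Apply Lemma 4.3 with $\theta=q/2$, noting that $\theta\eta/2=qJ\alpha/16\ge M^{1/8}\alpha/16$. ∎

### 4.3 Doubling the target

For larger targets the descents are longer, and discarding every inspected location would allow too few of them. We let a location be inspected again in another batch, and discourage overuse by giving it a weight. The next lemma finds a ladder on which all descents have small weight. Its proof adapts the level-set argument from the max-flow min-cut theorem.

Let $h^*=\min\{\alpha/\beta,1/35\}$. In this subsection $T$ has volume $h$, where $\alpha\le h\le h^*$, and
$$D=\lceil32h/\alpha\rceil,\qquad K=\lfloor\log_2D\rfloor+1,\qquad u=\frac{\beta h}{16K}.$$
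Note that $D\le33h/\alpha$, $D+1\le2^K$ and $K\ge6$.

**Lemma 4.5** *Let $\ell:\mathcal F\to\{1,2,4,8,\dots\}$ satisfy $\Phi:=\int(\ell-1)\,d\mu\le\alpha D/4$. There is a ladder $A_0,\dots,A_{D+1}$, with $A_0\subseteq T$ and all $u_i=u$, such that:*

*(i) $\mu(A_1\cup\dots\cup A_{D+1})\ge\alpha D/4$;*

*(ii) $\ell\le D$ on $T_D$;*

*(iii) every descent makes at most $D$ moves, and the integral of $\ell$ over the set it inspects is at most $2Du$.*

**Proof:** Put $A_0=\{y\in T:\ell(y)\le D\}$. By Markov's inequality, $\mu(A_0)\ge h-\Phi/D\ge3h/4$. For $i=1,\dots,D$:

1. Choose $E_i\subseteq\Lambda(T_{i-1})$ of volume $\alpha/2$.
2. For each $x\in E_i$ that lies in no earlier $E_j$, set $b(x)=i$ and $a(x)=i+\ell(x)-1$.
3. Let $A_i=\{x\in E_1\cup\dots\cup E_i:a(x)=i\}$.

Thus a point is nominated at time $b(x)$ and joins the ladder after a delay set by its weight. Step 1 is possible by (2), since $\mu(T_{i-1})\le h+\alpha D/2\le35h/2\le1/2$. Let $E=E_1\cup\dots\cup E_D$ and $A_{D+1}=E\setminus T_D$.

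If $x\in E_i$, then $x\notin T_{i-1}$, so $b(x)\le i\le a(x)$. Hence $x$ lies in at most $\ell(x)$ of the sets $E_i$, and
$$\frac{\alpha D}2=\sum_{i=1}^D\mu(E_i)\le\int_E\ell\,d\mu\le\mu(E)+\Phi .$$
This proves (i). Property (ii) holds because $\ell(x)\le a(x)\le D$ on $T_D\setminus A_0$.

For $x\in E$, the set $\mathcal R(x)\cap T_{b(x)-1}$ has volume at least $3\beta h/4$. By (ii), $\ell$ takes at most $K$ values on it. Choose $U(x)$ to be a subset of volume $u$ on which $\ell$ is constant. The layer containing $x$ has index at least $b(x)$, so this defines a ladder.

Let $x_0,\dots,x_j$ be the points outside $A_0$ visited by a descent, successful or not. Since $x_i\in U(x_{i-1})$, we have $a(x_i)<b(x_{i-1})$. The integer intervals $[b(x_i),a(x_i)]$, for $1\le i\le j$, are therefore disjoint subsets of $[1,D-1]$. It follows that
$$j\le\sum_{i=1}^j\ell(x_i)\le D-1 .$$
The inspected set lies in $U(x_0)\cup\dots\cup U(x_j)$. The weight equals $\ell(x_i)$ on $U(x_{i-1})$, and is at most $D$ on $U(x_j)$. This proves (iii). ∎

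**Lemma 4.6** *Let $X$ be a batch of size $m=m(h):=128K^3/(\beta h)$. With probability at least $1-e^{-\alpha m/512}$, we have $\mu(B_D(T,X))\ge2h$.*

**Proof:** Write $X$ as the union of independent batches $X^1,\dots,X^{2K}$, each of size $\tau=4K/u$. We run $K$ rounds of $N_0=\lfloor\alpha/(16u)\rfloor$ descents. Since $\alpha/(16u)=\alpha K/(\beta h)\ge1$, we have $N_0\ge\alpha/(32u)$.

Keep a counter $g(y)$ at each location, initially zero, and let $\ell=2^g$. Round $t$ proceeds as follows:

1. Build the ladder of Lemma 4.5 for the current weights $\ell$.
2. Run a descent from a uniform point of $A_1\cup\dots\cup A_{D+1}$. At each location $y\in T_D$, it uses the batch $X^{t+g(y)}$.
3. Increase $g$ by one on the inspected set.
4. After $N_0$ repetitions of steps 1–3, replace $g$ by $\max\{g-1,0\}$ everywhere.

We first check that step 1 is always possible. Suppose that a round begins with $\Phi\le\alpha D/8$, as the first one does. By (iii), each descent increases $\Phi$ by at most $2Du$. So $\Phi\le\alpha D/8+2DuN_0\le\alpha D/4$ throughout the round. Step 4 reduces $\ell-1$ by at least half at every point. The next round thus also begins with $\Phi\le\alpha D/8$.

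By (ii), $g\le K-1$ on $T_D$, so the batches used in step 2 exist. The index $t+g(y)$ never decreases, and it increases whenever $y$ is inspected. Conditionally on the past, each descent therefore sees a fresh batch of size $\tau$ on $T_D$. By (6), it fails with conditional probability at most $(D+1)e^{-4K}\le e^{-3K}$.

There are $N=KN_0$ descents in all. A union bound over the set of failed descents gives
$$\Pr[s<N/2]\le2^Ne^{-3KN/2}\le e^{-KN},\qquad KN\ge\frac{\alpha K^2}{32u}=\frac{\alpha m}{256}.$$
Apply Lemma 4.3 with $\theta=1/2$ and $\eta=\alpha D/4$, so that $\theta\eta/2\ge2h$. The conclusion fails with probability at most $2e^{-\alpha m/256}$. This is at most $e^{-\alpha m/512}$, because $\alpha m\ge128K^3$. ∎

The exponent in this lemma is proportional to $\alpha m$ at every scale $h$. This will let all scales share a single allowance of $O(L/\alpha)$ milestones for failed attempts.

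### 4.4 Reaching the start

Once the target is large, one descent suffices. To keep the path short, we use layers that grow geometrically.

**Lemma 4.7** *Let $\mu(T)=h^*$, $\mu(\mathcal R(x^S))\ge\beta$ and $v=3L+\ln(4/\beta)$. Let $X$ be a batch of size $m=2v/(\beta h^*)$. With probability at least $1-e^{-3L}$, we have $x^S\in B_r(T,X)$ for some $r\le2+3\beta^{-1}\ln(1/h^*)$.*

**Proof:** Put $A_0=T$ and $u_i=\beta\mu(T_{i-1})/2$, and let
$$A_i=\{x\notin T_{i-1}:\mu(\mathcal R(x)\cap T_{i-1})\ge u_i\}.$$
If $\mu(T_i)<1$, then (2) provides a point $x\notin T_i$ with $\mu(\mathcal R(x)\cap T_i)\ge\beta\mu(T_i)\ge2u_i$. Since $x\notin A_i$, less than $u_i$ of this volume lies in $T_{i-1}$. Hence $\mu(A_i)\ge u_i$, that is,
$$\mu(T_i)\ge(1+\beta/2)\mu(T_{i-1}).$$
The first index $J$ with $\mu(T_J)=1$ thus satisfies $J\le1+3\beta^{-1}\ln(1/h^*)$.

Move the single point $x^S$ to a new layer $A_{J+1}$, with $u_{J+1}=\beta$. We have $mu_{J+1}\ge v$. For $i\le J$, we have $mu_i\ge v(1+\beta/2)^{i-1}\ge v+(i-1)\beta/2$. By (6), the descent from $x^S$ fails with probability at most
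$$e^{-v}\left(1+\frac1{1-e^{-\beta/2}}\right)\le\frac{4e^{-v}}\beta=e^{-3L}.\qquad∎$$

### 4.5 Combining the phases

**Proof of Theorem 4.1:** Let independent uniform milestones arrive at the times of a Poisson process of rate one. The arrivals in a time interval of length $m$ form a batch of size $m$. We use consecutive intervals for successive batches. By regularity, we may start with a target $T\subseteq\mathcal R^-(x^G)$ of volume $\alpha$.

*Phase 1.* If $M\ge2^{32}$, apply Lemma 4.4. Except with probability $e^{-3L}$, this gives a target of volume $h_0=M^{1/8}\alpha/16\ge\alpha$. If $M<2^{32}$, do nothing and put $h_0=\alpha$.

*Phase 2.* Consider in turn the volumes $h_j=2^jh_0$, $j\ge0$, that are less than $h^*$. At volume $h_j$, apply Lemma 4.6 with fresh batches of size $m_j=m(h_j)$ until it succeeds. Then keep a target of volume exactly $2h_j$.

Let $G_j$ be the number of attempts at volume $h_j$, and let $z_j=e^{\alpha m_j/1024}\ge2$. Each attempt fails with conditional probability at most $z_j^{-2}$. Hence, conditionally on the earlier volumes,
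$$\mathbb E\,z_j^{G_j}\le\sum_{i\ge1}z_j^{\,i-2(i-1)}\le2z_j\le z_j^2 .$$
Multiplying these bounds and applying Markov's inequality, we find that, except with probability $e^{-3L}$, this phase takes time
$$\sum_jm_jG_j\le2\sum_jm_j+\frac{3072L}\alpha .$$
Since $K\le\log_2(66h/\alpha)$, we have $m(h)=O\big((\alpha/h)^{1/2}/(\alpha\beta)\big)$. In both cases of Phase 1, it follows that
$$\sum_jm_j=O\!\left(\frac{(\alpha/h_0)^{1/2}}{\alpha\beta}\right)=O\!\left(\frac1{\alpha\beta\ln(1+M)}\right).$$

*Phase 3.* Apply Lemma 4.7 to a subset of the target of volume $h^*$. This takes time $2v\max\{1/\alpha,35/\beta\}$ and fails with probability at most $e^{-3L}$.

*The number of milestones.* From $M\le1/(\beta L)\le1/\beta$ we get $\beta L\ln(1+M)\le1$ and $\beta\ln(4/\beta)\ln(1+M)=O(1)$. Therefore
$$\frac{L+\ln(4/\beta)}\alpha=O\!\left(\frac1{\alpha\beta\ln(1+M)}\right). \tag{7}$$
So, except with probability $3e^{-3L}$, all phases finish successfully by a fixed time $m^*\ge9L$, of the order of the expression in parentheses in (5). More than $2m^*$ milestones arrive by that time with probability at most $e^{-m^*/3}\le e^{-3L}$. The first $n\ge2m^*$ milestones thus contain the path, except with probability $4e^{-3L}\le\gamma$.

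*The number of edges.* One edge enters $x^G$. Phase 1 contributes at most $J\le\beta^{-1/2}$ edges. Phase 2 contributes at most $\sum_j33h_j/\alpha\le66/\beta$. Phase 3 contributes at most $2+3\beta^{-1}\ln(1/h^*)$. The total is $O(\mathcal H)$. ∎

If $\alpha\le\beta$, then $M=1/(\beta L)$, and by (7) the expression in (5) is $O(\Psi(L))$. This proves Theorem 2.4(a). We also obtain a replacement for the statement of [4] about all pairs of milestones.

**Corollary 4.8** *Let $\alpha\le\beta\le1/20$, $\gamma\le1/e$ and $L_0=\ln(1/(\alpha\gamma))$. In an $(\alpha,\beta)$-expansive space, draw $n\ge C'\Psi(L_0)$ uniform milestones, where $C'$ is a sufficiently large absolute constant. With probability at least $1-\gamma$, every milestone has a path to every other of success probability at least $p^{C\mathcal H}$.*

**Proof:** Write $n=a\Psi(L_0)$. Since $\Psi(L_0)\le(1+\beta L_0)/(\alpha\beta)\le e^{3L_0}$, we have $\ln(n^2/\gamma)\le(7+2\ln a)L_0$. The function $\Psi$ is increasing, and concavity of the logarithm gives $\Psi(bL_0)\le b\Psi(L_0)$ for $b\ge1$. Also $\Psi(L_0)\ge1$. Hence $n-2\ge C\Psi(\ln(n^2/\gamma))$ once $a$ exceeds an absolute constant.

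By Lemma 2.3, each ordered pair of milestones is almost surely a regular query. Apply Theorem 2.4(a) to the other $n-2$ milestones with failure probability $\gamma/n^2$, and take a union bound over the pairs. ∎

## 5 Discussion

We determined, up to absolute constants, the number of milestones and the number of controller runs that expansiveness guarantees for a regular query when $\alpha\le\beta\le1/20$ and $\gamma\le1/e$. Both can exceed the values stated in [4] by unbounded factors. In this range, no planner that learns only by testing connections improves on the worst-case milestone count of uniform sampling by more than a constant factor.

Theorems 3.3 and 4.1 also match beyond this range. For fixed $\gamma\le1/e$ and fixed $\delta>0$, they give the order $1/(\alpha\beta\ln(1/\beta))$ whenever $\alpha\le\beta^{\delta}$ and $\beta$ is small. We have not determined the exact order when $\alpha$ stays constant and $\beta\to0$.

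Our upper bound tests all pairs of milestones and uses (2) for all Borel sets. It does not cover roadmaps restricted to nearest neighbors. Our lower bounds use controllers designed for the purpose. They show that any better guarantee must use a property of the controller beyond goodness and expansiveness.
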